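# ADAM IS DIMENSION-FREE ON FEATURE-LEARNING TRANSFORMERS, AND SGD IS NOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that bias-corrected Adam reaches approximate stationarity on pre-norm Transformers in a number of steps that does not depend on width, depth, or context length. The networks are in the maximal update parameterization, their normalization gains are trained, and no condition ties the width to the horizon. With constant weight decay and Gaussian initialization, $T$ steps with mini-batches of size $T$ give a KKT residual of $\tilde O(T^{-1/2})$. Without weight decay, the gradient itself converges if the output projections start at zero, and the stability constant $\epsilon$ may be zero. We then show that SGD has no such guarantee in this parameterization. On one fixed data distribution and the smallest network of the family (embedding, RMSNorm, readout), Adam's average loss approaches the global minimum at a width-independent polynomial rate. SGD with momentum and a standard step size makes almost no progress until its loss spikes by a power of the width. Without momentum, a spike occurs at large width for every step-size schedule in a very wide range.

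## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) and AdamW (Loshchilov & Hutter, 2019) are routinely tuned on a small Transformer and then run on a much larger one, using the maximal update parameterization, or $\mu$P (Yang & Hu, 2021; Yang et al., 2022; Dey et al., 2025). This practice presumes that optimization does not become harder as the model grows. Convergence theorems for generic objectives cannot confirm this, because their smoothness and noise constants may themselves grow with the model.

Anonymous (2027) makes this distinction explicit and bounds all constants in an Adam rate for a widening family of normalized networks. That result has four restrictions. The parameterization is the lazy one, in which features stop moving as the width grows. The width must be at least of order $\sqrt T$. The normalization gains are frozen. Finally, the step size is proportional to a fixed $\epsilon$, so Adam is analyzed as a preconditioned form of momentum SGD. Two questions remain. Is Adam dimension-free when features and gains are learned and $\epsilon$ is negligible? If so, does this distinguish it from SGD?

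We answer yes to both. Table 1 compares the settings.

**Table 1:** Analyses of Adam that track a growing network. Here $n$ is the width and $T$ the horizon. Our rates use mini-batch size $T$, while Anonymous (2027) allows a fixed batch size.

| References | Network | Regime | Horizon | Stability constant | Guarantee |
|---|---|---|---|---|---|
| Yang & Littwin (2023) | General | $\mu$P | Fixed as $n\to\infty$ | Positive | Limit dynamics |
| Gibson & Reisinger (2026) | Attention only | Many layers and heads | Constants depend on $T$ | Positive | Distance to a limit |
| Anonymous (2027) | MLP, frozen gains | Lazy | $n\gtrsim\sqrt T$ | Step $\propto\epsilon$ | Gradient, $T^{-1/4}$ |
| Corollary 4.4 | Transformer, trained gains | $\mu$P | Any | May be $0$ | Gradient, $T^{-c}$ at fixed depth |
| Theorem 4.5 | Transformer, trained gains | $\mu$P, weight decay | Any | Costs at most $\log(1/\epsilon)$ | KKT residual, $\tilde O(T^{-1/2})$ |

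The obstacle to an upper bound is that a Gaussian matrix is bounded in operator norm, and in that norm the curvature of a network can grow like $\sqrt n$ (Xu et al., 2026). We use a one-sided estimate. The gradients at two points are close, uniformly in model size, as soon as *one* of the points has bounded entries in a few designated matrices. Adam's sign-like steps are bounded entry by entry, so they supply such a point at every iteration. SGD's steps keep the magnitude of the gradient, and in the presence of a trained gain this lets a few channels run away.

- **Convergence uniform in model size.** We bound the stationarity of Adam and AdamW on Transformers with softmax attention, smooth or gated MLPs, and RMSNorm. The bounds hold for every data distribution and every fixed $\beta_1\le\beta_2$. They assume nothing about the trajectory.

- **A separation from SGD in the hidden width.** On a fixed problem, Adam's average excess loss is $O(T^{-c})$ at every width. For momentum SGD with any constant step in $[n^{-c},(\log n)^{-2}]$, it stays above a constant for $n^{c}$ iterations. For SGD without momentum and with an arbitrary schedule in $[e^{-cT},e^{cT}]$, its supremum over widths grows exponentially in $T$.

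## 2 RELATED WORK

**Adam and sign descent.** The sign–magnitude view is due to Balles & Hennig (2018). Sign descent and Adam have been analyzed under $\ell_\infty$-type smoothness (Balles et al., 2020; Xie et al., 2025) and with growing mini-batches (Bernstein et al., 2018; Zaheer et al., 2018). Our optimization argument follows these lines. Xie & Li (2024) show that if full-batch AdamW converges, its limit is a KKT point of an $\ell_\infty$-constrained problem. We use their criterion and adapt their logarithmic bound on average updates. Li et al. (2023) and Li et al. (2025) give rates for Adam and AdamW in terms of assumed smoothness and noise constants. Our contribution is to control these constants along the training of a growing Transformer.

**Smoothness under model scaling.** Large et al. (2024) propagate derivative bounds through compositions of modules, as we do. Xu et al. (2026) prove width-independent smoothness of MLPs in mean-normalized $p\to q$ operator norms with $q\ge2p$. Our use of a matrix that maps $\ell_1$ boundedly into $\ell_2$ is the same mechanism. Gaussian $\mu$P matrices are unbounded in those norms, and Lemma 4.1 is designed to admit them. Gibson & Reisinger (2026) use AdamW's bounded updates to confine the parameters of an attention-only model and derive a scaling limit. Their constants are free of the embedding dimension for a blockwise variant of AdamW.

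**Separations between Adam and SGD.** Known separations rely on a growing vocabulary (Kunstner & Bach, 2025; Benhaim et al., 2026), on the structure or tails of the noise (Tao et al., 2026; Jin et al., 2026), or on the vanishing curvature of the logistic loss (Vaswani et al., 2026). In ours, the data are fixed, the label noise is bounded, and only the hidden width grows. The rapid growth of a few components is familiar from over-parameterized tensor decomposition (Ge et al., 2021). We show that a trained normalization gain is enough to trigger it in $\mu$P. This agrees with the experiments of Zhao et al. (2025), where adaptivity matters most for the last layer and the normalization parameters.

## 3 PRELIMINARY

### 3.1 NOTATION

On the parameter space $\mathbb R^d$, $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ are the usual norms and inner product. On hidden vectors in $\mathbb R^n$ we use the averaged versions
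$$|x|_p=\Big(\frac1n\sum_i|x_i|^p\Big)^{1/p},\qquad (x,y)=\frac1n\sum_ix_iy_i .$$
For a sequence of vectors $X=(X_s)_{s\le S}$, put $|X|_p=\max_s|X_s|_p$. For $W\in\mathbb R^{n\times n}$, write $W\cdot x=Wx/n$ and $|W|_{\rm op}=\|W\|_{\rm op}/n$, and let $|W|_\infty$ be the largest absolute entry. Then
$$|W|_{\rm op}\le|W|_\infty,\qquad |W\cdot x|_\infty\le|W|_\infty|x|_1. \tag{1}$$
The entrywise product is $\circ$. The positive constants $c,C$ may change from line to line.

### 3.2 NETWORK FAMILY

Fix the vocabulary size $V$, the number of heads $H$, a constant $\varepsilon_{\rm N}>0$, and a $C^2$ activation $\phi$ with bounded $\phi'$ and $\phi''$, such as GELU or SiLU. The width $n$ (a multiple of $H$), the number of residual branches $K$, and the context length $S$ are arbitrary. Let $\mathcal N(x)=x/\sqrt{|x|_2^2+\varepsilon_{\rm N}}$, applied at each position. The network is
$$\begin{aligned}
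X^0_s&=E_{{\rm tok}(s)},\\
X^k&=X^{k-1}+\tfrac1K\,W_{k,0}\cdot\Psi_k\big(\alpha_k\circ\mathcal N(X^{k-1})\big),\qquad 1\le k\le K,\\
{\rm logit}_{s,v}&=\big(A_v,\ \alpha_{K+1}\circ\mathcal N(X^K_s)\big).
\end{aligned}\tag{2}$$
Each $\Psi_k(Y)$ is an MLP, a gated MLP, or attention:
$$\phi(W_{k,1}\cdot Y),\qquad \phi(W_{k,1}\cdot Y)\circ(W_{k,2}\cdot Y),\qquad {\rm Att}(W_{k,1}\cdot Y,\ W_{k,2}\cdot Y,\ W_{k,3}\cdot Y).$$
Here Att is $H$-head softmax attention, with query–key products divided by the head dimension $n/H$. Any fixed mask and additive position bias are allowed.

The parameter $\theta$ consists of the embedding rows $E_v$, the readout rows $A_v$, the gains $\alpha_k$, and all matrices. An example $\xi$ is a token sequence with a target distribution at each position. The loss $f(\theta;\xi)$ is the cross-entropy averaged over positions, and $F=\mathbb E_\xi f$. The law of $\xi$ is arbitrary.

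### 3.3 DETAILS OF ADAM

Let $\mu_j=1/(Kn^2)$ for entries of branch matrices, $\mu_j=1/(Kn)$ for branch gains, and $\mu_j=1/n$ for the remaining parameters. Thus $1\le\sum_j\mu_j\le2V+6$.

**Algorithm 1** Adam ($\lambda=0$) and AdamW ($\lambda>0$)

1. **Input:** $\theta_1$, $m_0=v_0=0$, $0\le\beta_1\le\beta_2<1$, $\epsilon\ge0$, step size $\gamma>0$, batch size $B$.
2. **for** $t=1,\dots,T$ **do**
3. $\quad g_t\leftarrow$ average of $\nabla f(\theta_t;\xi)$ over $B$ fresh independent examples
4. $\quad m_t\leftarrow\beta_1m_{t-1}+(1-\beta_1)g_t$, $\quad\hat m_t\leftarrow m_t/(1-\beta_1^t)$
5. $\quad v_t\leftarrow\beta_2v_{t-1}+(1-\beta_2)g_t^2$, $\quad\hat v_t\leftarrow v_t/(1-\beta_2^t)$
6. $\quad u_t\leftarrow\hat m_t/(\sqrt{\hat v_t}+\epsilon\mu)$, with $0/0=0$
7. $\quad\theta_{t+1}\leftarrow(1-\gamma\lambda)\theta_t-\gamma u_t$

In terms of the effective matrices $W/n$, this is the usual $\mu$P rule with learning rate $\gamma/n$. The scaling of depth, weight decay, and $\epsilon$ follows Dey et al. (2025).

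### 3.4 ASSUMPTIONS AND CONDITIONS

Let $\|\theta\|_\star$ be the largest of the following block norms: $|\cdot|_2$ for each $E_v$ and $A_v$, $|\cdot|_\infty$ for each gain and for the output matrix $W_{k,0}$ of each gated branch, and $|\cdot|_{\rm op}$ for every other matrix. By (1), $\|\theta\|_\star\le\|\theta\|_\infty$.

We call $z$ an **$R$-anchor** if $\|z\|_\star\le R$, every output matrix has $|W_{k,0}|_\infty\le R$, and every gated branch has $|W_{k,2}|_\infty\le R$. In particular, every $z$ with $\|z\|_\infty\le R$ is an $R$-anchor.

**Assumption A** [Standard initialization]. $\|\theta_1\|_\star\le R_0$.

**Assumption B** [Anchored initialization]. $\theta_1$ is an $R_0$-anchor.

Take unit gains, $N(0,1)$ entries for $E$ and $A$, $N(0,1/n)$ entries for each $W/n$, and zero output matrices in gated branches. Then A holds with $R_0=3$, with probability at least $1-(4K+2V)e^{-n/2}$. If there are no gated branches and all output matrices start at zero, B holds on the same event. Section 4 conditions on $\theta_1$.

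## 4 MAIN RESULTS: CONVERGENCE UNIFORM IN MODEL SIZE

Constants in this section may depend on $V,H,\varepsilon_{\rm N},\phi,R_0,\beta_1,\beta_2,\lambda$. They never depend on $n$, $K$, $S$, $\epsilon$, or the data distribution, unless we say so.

**Lemma 4.1** (One-sided smoothness). *For $R\ge1$ there is $C_R\le\exp(CR^C)$ such that the following hold whenever $\|\theta\|_\star\le R$ and $z$ is an $R$-anchor.*

1. *For every example, $f(\theta)+\|\nabla f(\theta)\|_1\le C_R$ and*
$$|f(\theta)-f(z)|+\|\nabla f(\theta)-\nabla f(z)\|_1\le C_R\|\theta-z\|_\star .$$
2. $\sum_j\big(\mathbb E_\xi|\partial_jf(z;\xi)|^2\big)^{1/2}\le C_R$.
3. *If $\|z\|_\infty\le R$, then $|\partial_jf(z)|\le C_R\mu_j$ for every $j$ and every example.*

*For fixed $K$, $C_R$ can be taken to be a polynomial in $R$.*

The next lemma compares Adam's step with an exact sign step. It needs no lower bound on the denominator.

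**Lemma 4.2** (Distance to sign descent). *Let $U=(1-\beta_2)^{-1/2}$. Then $\|u_t\|_\infty\le U$, and $\|u_t\|_\infty\le1$ if $\beta_1=\beta_2$. For any vectors $G_1,\dots,G_T$, on every sample path,*
$$\sum_{t\le T}\big\|\,|G_t|\circ u_t-G_t\big\|_1\le C\Big(\sum_{t\le T}\|g_t-G_t\|_1+\sum_{t<T}\|G_{t+1}-G_t\|_1+T\epsilon\Big).\tag{3}$$

**Theorem 4.3** (Adam). *Let $\lambda=0$, let Assumption B hold, and put $\tau=\gamma T\ge1$. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta_t)\|_1\le\frac{\log V+2R_0^2}{\tau}+C(\tau)\Big(\gamma+\frac1{\sqrt B}+\epsilon\Big),\tag{4}$$
*where $C(\tau)\le\exp(C\tau^C)$. For fixed $K$, $C(\tau)$ can be taken to be a polynomial.*

**Corollary 4.4.** *In Theorem 4.3, let $T\ge3$, $B\ge T$, and $0\le\epsilon\le T^{-1/2}$. For a step size that does not depend on $n$, $K$, or $S$, the left side of (4) is at most $C(\log T)^{-c}$. If the step size and constants may depend on $K$, it is at most $CT^{-c}$.*

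The quantity $\|\nabla F\|_1$ is the largest first-order decrease available when every parameter moves by one unit. It does not vanish merely because the width grows. In the example of Section 5 it is at least $0.06$ at initialization.

Weight decay gives a faster rate and admits a fully Gaussian initialization of the attention and ungated MLP branches. The target is now the problem $\min\{F(z):\|z\|_\infty\le1/\lambda\}$, with residual
$$\mathcal G(z)=\big\|\,|\nabla F(z)|+\lambda z\circ\nabla F(z)\big\|_1 .$$
On the feasible set, $\mathcal G$ is $\lambda$ times the Frank–Wolfe gap, and it vanishes exactly at KKT points. We evaluate it at the learned part of the parameters,
$$z_t=\theta_t-(1-\gamma\lambda)^{t-1}\theta_1 .$$

**Theorem 4.5** (AdamW). *Let $\lambda>0$ and $\gamma\lambda\le1$, and let Assumption A hold. Put $\Lambda=1$ if $\beta_1=\beta_2$. Otherwise assume $\epsilon>0$ and put $\Lambda=\log(e+1/\epsilon)$. Then*
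$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal G(z_t)\le C\Big(\frac1{\gamma T}+\gamma\Lambda+\frac1{\sqrt B}+\epsilon\Big).\tag{5}$$
*Moreover, on every sample path,*
$$|F(\theta_t)-F(z_t)|+\|\nabla F(\theta_t)-\nabla F(z_t)\|_1\le C(1-\gamma\lambda)^{t-1},\tag{6}$$
$$\sum_j\mu_j\big(\lambda|z_t^{(j)}|-1\big)_+\le C\gamma\Lambda .\tag{7}$$

By (6), the actual iterate and $z_t$ have the same loss and gradient up to an exponentially small error. By (7), $z_t$ is nearly feasible. With $\gamma=\epsilon=T^{-1/2}$ and $B=T$, the bound (5) is $O(T^{-1/2}\log T)$. This is the exponent $-1/4$ in the number of examples. When $\beta_1=\beta_2$, the logarithm disappears and $\epsilon=0$ is allowed.

**Parameter scope.** The batch size grows with the accuracy but not with the model. For general objectives, Adam with fixed $\beta_1,\beta_2$ and a fixed batch size need not converge (Reddi et al., 2018). Our constants are worst-case and can be very large. The results above concern stationarity, not global optimality. Adam with Gaussian output matrices and no weight decay is not covered.

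## 5 SEPARATION FROM SGD UNDER MODEL SCALING

Take (2) with $K=0$, $S=1$, $\varepsilon_{\rm N}=1$, one input token, and two output classes. Hold the second logit at zero. The parameters are a readout $a$, a gain $\alpha$, and an embedding $w$, all in $\mathbb R^n$:
$$\zeta=(a\circ\alpha,\ \mathcal N(w)),\qquad f=\log(1+e^\zeta)-y\zeta,\qquad y\sim{\rm Unif}[0.7,0.9].\tag{8}$$
The initialization is standard: $a=0$, $\alpha=\mathbf 1$, and $w=x\sim N(0,I_n)$. Let $F^*=\min F$, and measure both optimizers by
$$\mathcal E_T=\frac1T\sum_{t=1}^T\big(F(\theta_t)-F^*\big).$$

**Proposition 5.1** (Adam reaches the global minimum). *There are $c,C>0$, depending only on $\beta_1,\beta_2$, with the following property. Suppose $|x|_2\le2$ and $|x|_1\ge1/2$, which holds with probability at least $1-Ce^{-cn}$. Then Algorithm 1 with $\lambda=0$, $\gamma=T^{c-1}$, $B\ge T$, and $0\le\epsilon\le T^{-1/2}$ satisfies $\mathbb E\,\mathcal E_T\le CT^{-c}$ for all $n$ and $T$.*

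In $\mu$P, SGD on these three blocks has a learning rate proportional to $n$ (Yang et al., 2022):
$$\theta_{t+1}=\theta_t+\beta(\theta_t-\theta_{t-1})-\eta_t\big(\lambda\theta_t+n\,l\circ g_t\big),\qquad\theta_0=\theta_1.\tag{9}$$
Here $l$ equals fixed multipliers $l_a,l_\alpha,l_w>0$ on the three blocks, and $\beta\in[0,1)$ is fixed.

**Theorem 5.2** (SGD is not dimension-free). *There is $C$, depending only on $l$ and $\beta$, such that the following hold for all $N\ge C$, $B\le N$, and $\lambda\in[0,1]$.*

1. *Let $\eta_t\equiv\eta\in[1/N,(\log N)^{-2}]$ and $n\ge N^C$. With probability at least $1-1/N$, there is a time $2\le t_*\le1/\eta$ such that*
$$F(\theta_t)-F^*\ge0.16\ \text{ for all }t<t_*,\qquad\max\{F(\theta_{t_*}),F(\theta_{t_*+1})\}\ge N^2.$$
*In particular, $\mathcal E_T\ge0.08$ for every $T\le N$.*
2. *Let $\beta=0$ and $n\ge\exp(N^C)$. Let $\eta_t\in[1/N,N]$ be any schedule with $\lambda\eta_t\le1/2$, where $\eta_t$ may depend on everything observed before step $t$. With probability at least $1-1/N$, $F(\theta_t)\ge N^2$ for some $t\le C\log N$.*

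Part 1 with $N=T$ rules out the usual tuning $\eta=T^{-1/2}$ at every width $n\ge T^C$. With $N=n^{1/C}$, it is a lower bound of $n^{1/C}$ iterations. Part 2 with $N=e^{T/C}$ shows that the average loss is exponentially large in $T$ at large width, for any schedule in the stated range.

**Interpretation.** Each channel contributes a product $a_i\alpha_iw_i$ of three trained numbers. Under SGD, each factor grows in proportion to the product of the other two. A channel starting at a large value $|x_i|$ therefore blows up in time $O(\log|x_i|/|x_i|)$, and a wide Gaussian layer contains channels that do so before the typical ones have moved. Under Adam, no coordinate moves by more than $U\gamma$ in one step.

The lower bound concerns the average loss and does not exclude recovery after the spike. It does not apply to clipped SGD or to frozen gains. We have not optimized $C$, and the widths required by the proof are far larger than practical ones.

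## 6 CONCLUSION

Adam's convergence guarantees can be made uniform in the size of a Transformer that learns its features and gains, without a width–horizon condition and with a negligible stability constant. The reason is that sign-like steps keep the learned weights bounded entry by entry. SGD lacks this property and fails already on an embedding, a normalization layer, and a readout. A guarantee for Adam from a fully Gaussian initialization without weight decay remains open.

## AI USE STATEMENT

The text and proofs were produced by an AI model. No experiments or formal verification were run.

# APPENDIX

## A PROOF OF LEMMA 4.1

In this appendix, $C$ may depend on $R$.

**One branch.** Let $\mathcal B(\theta,X)=W_0\cdot\Psi(\alpha\circ\mathcal N(X))$. Measure its arguments by $\|\theta\|_\star+|X|_2$ and its value by $|\cdot|_2$. For arbitrary $X,\bar X$, put $\delta=\|\theta-z\|_\star+|X-\bar X|_2$. We claim that
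$$|\mathcal B(\theta,X)|_2+\|D\mathcal B(\theta,X)\|\le C,\qquad\|D\mathcal B(\theta,X)-D\mathcal B(z,\bar X)\|\le C\delta,\tag{10}$$
with $C$ polynomial in $R$.

Fix a unit direction. A dot denotes the derivative in that direction, and a bar denotes evaluation at $(z,\bar X)$. Call an intermediate quantity $Q$ *controlled* in a given norm if $Q$ and $\dot Q$ have norm at most $C$ at both points, and $Q-\bar Q$ and $\dot Q-\dot{\bar Q}$ have norm at most $C\delta$. Each parameter block is controlled in its block norm. By the product rule, bounded bilinear maps preserve control. By the chain rule, so do maps with bounded first and second derivatives whose values at the two points are bounded.

*Normalization.* With $\rho=(|x|_2^2+\varepsilon_{\rm N})^{1/2}$,
$$D\mathcal N(x)u=\frac u\rho-\frac{(x,u)\,x}{\rho^3}.\tag{11}$$
In $|\cdot|_2$, the map $\mathcal N$ and its first two derivatives are bounded by $1$, $\varepsilon_{\rm N}^{-1/2}$, and $6/\varepsilon_{\rm N}$, as in Anonymous (2027, Appendix F.4). Hence $\mathcal N(X)$, $Y=\alpha\circ\mathcal N(X)$, and each $W_i\cdot Y$ are controlled in $|\cdot|_2$.

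*Attention.* A score is bilinear in the query and key and is bounded by $H$ times the product of their $|\cdot|_2$ norms. The first two derivatives of the softmax $\pi$ are
$$\pi\circ(u-\mathbb E_\pi u),\qquad\pi\circ\big((u-\mathbb E_\pi u)(u'-\mathbb E_\pi u')-{\rm Cov}_\pi(u,u')\big).$$
They are bounded from $\ell_\infty$ to $\ell_1$ by absolute constants. So the attention weights are controlled in the largest row $\ell_1$ norm. Mixing the values with these weights is bilinear with norm at most $\sqrt H$. Thus $\Psi$ and $W_0\cdot\Psi$ are controlled in $|\cdot|_2$, with no dependence on $S$.

*MLP.* Let $b=W_1\cdot Y$ and $\Psi=\phi(b)$. Then $\Psi$ and $\dot\Psi=\phi'(b)\circ\dot b$ are bounded in $|\cdot|_2$ at both points, and $|\Psi-\bar\Psi|_2\le C\delta$. For the derivatives, Cauchy–Schwarz gives a bound in the weaker norm:
$$|\dot\Psi-\dot{\bar\Psi}|_1\le C|\dot b-\dot{\bar b}|_2+C|b-\bar b|_2\,|\dot{\bar b}|_2\le C\delta .$$
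We split the difference so that only the anchor's matrix acts on this term:
$$\dot{\mathcal B}-\dot{\bar{\mathcal B}}=\dot W_0\cdot(\Psi-\bar\Psi)+(W_0-\bar W_0)\cdot\dot\Psi+\bar W_0\cdot(\dot\Psi-\dot{\bar\Psi}).$$
Operator norms bound the first two terms by $C\delta$. The third is at most $C\delta$ by (1), since $|\bar W_0|_\infty\le R$.

*Gated MLP.* Let also $b'=W_2\cdot Y$, so that
$$\Psi=\phi(b)\circ b',\qquad\dot\Psi=\big(\phi'(b)\circ b'\big)\circ\dot b+\phi(b)\circ\dot b'.$$
At the anchor, $|\bar b'|_\infty\le C$ by (1). Therefore
$$|\phi'(b)\circ b'-\phi'(\bar b)\circ\bar b'|_2\le C|b'-\bar b'|_2+C|b-\bar b|_2\,|\bar b'|_\infty\le C\delta .$$
Every factor in $\Psi$ and $\dot\Psi$ is thus bounded in $|\cdot|_2$ and changes by at most $C\delta$ between the two points. By Cauchy–Schwarz, $\Psi$ is controlled in $|\cdot|_1$. In this branch $W_0$ is controlled in $|\cdot|_\infty$, so (1) shows that $W_0\cdot\Psi$ is controlled in $|\cdot|_2$. This proves (10).

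The map from $(\theta,X^K)$ to the loss also satisfies (10). Indeed, the logits are controlled and at most $R^2$ in absolute value, and cross-entropy has bounded first and second derivatives.

**Composition in depth.** Now let $\delta=\|\theta-z\|_\star$, and let dots denote derivatives in a parameter direction of unit $\|\cdot\|_\star$ norm. Write $X^k$ and $\bar X^k$ for the hidden states at $\theta$ and $z$. The first bound in (10) holds on a convex set, so
$$|\dot X^k|_2\le(1+\tfrac CK)|\dot X^{k-1}|_2+\tfrac CK,\qquad|X^k-\bar X^k|_2\le(1+\tfrac CK)|X^{k-1}-\bar X^{k-1}|_2+\tfrac{C\delta}K .$$
The initial values are at most $1$ and $\delta$. Since $(1+C/K)^K\le e^C$, these quantities are at most $C'$ and $C'\delta$, and the first bound also holds at $z$. The second bound in (10) then gives
$$|\dot X^k-\dot{\bar X}^k|_2\le(1+\tfrac CK)|\dot X^{k-1}-\dot{\bar X}^{k-1}|_2+\tfrac{C''\delta}K,$$
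starting from zero. Composing with the loss yields $|\dot f|\le C_R$ and $|f-\bar f|+|\dot f-\dot{\bar f}|\le C_R\delta$. The unit ball of $\|\cdot\|_\infty$ lies in that of $\|\cdot\|_\star$, so part 1 follows by duality.

**Noise.** Work at the anchor $z$. Perturbing one branch matrix in a direction $\vartheta$ changes $f$ at rate at most
$$(C/K)|\vartheta|_{\rm op}\le C\|\vartheta\|_F/(Kn).$$
This includes gated output matrices, because $|\bar\Psi|_2\le|\phi(\bar b)|_2|\bar b'|_\infty\le C$. The gradient in that matrix therefore has Frobenius norm at most $C/(Kn)$ for every example. By Cauchy–Schwarz, its $n^2$ entries contribute at most $C/K$ to the sum in part 2. In the same way, the gradient in each $E_v$ or $A_v$ has Euclidean norm at most $C/\sqrt n$ and contributes at most $C$.

For the gains, (1) bounds every branch output in $|\cdot|_\infty$. Hence $|\bar X^k_{s,i}|\le e_i:=\max_v|E_{v,i}|+C$. The vector $e$ does not depend on the example, and $|e|_2\le C$. Perturbing a branch gain in a direction $\vartheta$ changes $f$ at rate at most $(C/K)|\vartheta\circ e|_2$. Thus $\sum_i(\partial_if/e_i)^2\le C/(K^2n)$ over the entries of that gain, and
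$$\sum_i\big(\mathbb E|\partial_if|^2\big)^{1/2}\le\sqrt n\,|e|_2\Big(\mathbb E\sum_i(\partial_if/e_i)^2\Big)^{1/2}\le C/K .$$
The final gain is treated in the same way, without the factor $1/K$. Summing over blocks proves part 2.

**Single entries.** If $\|z\|_\infty\le R$, then every hidden vector is bounded in $|\cdot|_\infty$ by (1). The derivative of every operation is then bounded when hidden vectors are measured in $|\cdot|_1$. For matrices this is (1), and for normalization it is (11). For gains, activations, and gates, the derivative multiplies by a bounded vector. For attention, a score is at most $H$ times the $|\cdot|_1$ norm of one argument times the $|\cdot|_\infty$ norm of the other, and mixing has norm at most $H$.

A unit change in one matrix entry changes that matrix's output by at most $C/n^2$ in $|\cdot|_1$. For an entry of a gain, of $E$, or of $A$, the corresponding change is at most $C/n$. Branch parameters carry the additional factor $1/K$. Propagating through the depth as above proves part 3.

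All the constants are polynomials in $R$ and in $(1+{\rm poly}(R)/K)^K$. This gives both stated bounds on $C_R$. $\square$

## B PROOF OF LEMMA 4.2

Fix a coordinate $j$ and drop it from the notation. The quantities $\hat m_t$ and $\hat v_t$ are averages of $g_k$ and $g_k^2$ with weights
$$p^{(i)}_{t,k}=\frac{(1-\beta_i)\beta_i^{t-k}}{1-\beta_i^t}\in\big[(1-\beta_i)\beta_i^{t-k},\ \beta_i^{t-k}\big],\qquad i=1,2 .$$
Since $\beta_1\le\beta_2$, we have $p^{(1)}_{t,k}\le U^2p^{(2)}_{t,k}$. Jensen's inequality gives $\hat m_t^2\le U^2\hat v_t$, and $\hat m_t^2\le\hat v_t$ when the weights coincide. This proves the bounds on $u_t$.

Using $(\sqrt{\hat v_t}+\epsilon\mu_j)u_t=\hat m_t$,
$$\big||G_t|u_t-G_t\big|\le U\big|\sqrt{\hat v_t}-|G_t|\big|+U\epsilon\mu_j+|\hat m_t-G_t| .$$
The triangle inequality in the weighted $\ell_2$ norm gives
$$\big|\sqrt{\hat v_t}-|G_t|\big|\le\Big(\sum_{k\le t}p^{(2)}_{t,k}(g_k-G_t)^2\Big)^{1/2}\le\sum_{k\le t}\beta_2^{(t-k)/2}|g_k-G_t| .$$
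The last sum also bounds $|\hat m_t-G_t|$. Insert
$$|g_k-G_t|\le|g_k-G_k|+\sum_{s=k}^{t-1}|G_{s+1}-G_s|$$
and sum over $t$. Each $|g_k-G_k|$ and each $|G_{s+1}-G_s|$ receives total weight at most $(1-\sqrt{\beta_2})^{-2}$. Summing over coordinates proves (3). $\square$

## C PROOFS OF THEOREM 4.3, COROLLARY 4.4, AND THEOREM 4.5

We use three facts. Part 1 of Lemma 4.1, integrated along a segment of $R$-anchors, gives
$$F(z+\vartheta)\le F(z)+\langle\nabla F(z),\vartheta\rangle+C_R\|\vartheta\|_\infty^2.\tag{12}$$
By part 2, a mini-batch gradient at an anchor has expected $\ell_1$ error at most $C_R/\sqrt B$. Finally,
$$\langle G,u\rangle\ge\|G\|_1-\big\|\,|G|\circ u-G\big\|_1.\tag{13}$$

*Proof of Theorem 4.3.* Since $\|\theta_t-\theta_1\|_\infty\le U\tau$, all iterates are $R$-anchors with $R=R_0+U\tau$. Take $G_t=\nabla F(\theta_t)$. By (12) and (13),
$$F(\theta_{t+1})\le F(\theta_t)-\gamma\|G_t\|_1+e_t,\qquad e_t=\gamma\big\|\,|G_t|\circ u_t-G_t\big\|_1+C_RU^2\gamma^2.\tag{14}$$
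We have $\mathbb E\|g_t-G_t\|_1\le C_R/\sqrt B$ and $\|G_{t+1}-G_t\|_1\le C_RU\gamma$. Lemma 4.2 therefore gives
$$\mathbb E\sum_{t\le T}e_t\le\tau\,C(\tau)\big(\gamma+B^{-1/2}+\epsilon\big),\tag{15}$$
where $C(\tau)$ is a constant multiple of $1+C_R$. Sum (14) and use $F\ge0$ and $F(\theta_1)\le\log V+2R_0^2$. $\square$

*Proof of Corollary 4.4.* If $\tau\le\sqrt T$, the right side of (4) is at most $C/\tau+3C(\tau)T^{-1/2}$. Take $\tau=(\log T)^c$ in general and $\tau=T^c$ for fixed $K$, with $c$ small enough. $\square$

*Proof of Theorem 4.5.* Put $q=1-\gamma\lambda$. Then $z_1=0$ and $z_{t+1}=qz_t-\gamma u_t$, so $\|z_t\|_\infty\le U/\lambda$. Lemma 4.1 applies to the pair $(\theta_t,z_t)$ with $R=1+R_0+U/\lambda$. Since $\|\theta_t-z_t\|_\star\le R_0q^{t-1}$, it gives (6).

**Descent of the learned part.** Take $G_t=\nabla F(z_t)$. The point $z_t$ is determined before batch $t$ is drawn. Comparing $g_t$ with the gradient of the same batch at $z_t$ gives
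$$\mathbb E\|g_t-G_t\|_1\le C\big(q^{t-1}+B^{-1/2}\big).$$
Also $\|z_{t+1}-z_t\|_\infty\le2U\gamma$, so $\|G_{t+1}-G_t\|_1\le C\gamma$. Apply (12) to the step $z_{t+1}-z_t=-\gamma(u_t+\lambda z_t)$, followed by (13) and (3). Since $F(z_1)=\log V$ and $\sum_tq^{t-1}\le1/(\gamma\lambda)$,
$$\sum_{t\le T}\mathbb E\big[\|G_t\|_1+\lambda\langle G_t,z_t\rangle\big]\le\frac C\gamma+CT\big(\gamma+B^{-1/2}+\epsilon\big).\tag{16}$$
The negative part of $|G^{(j)}|+\lambda z^{(j)}G^{(j)}$ is at most $|G^{(j)}|(\lambda|z^{(j)}|-1)_+$. By part 3 of Lemma 4.1,
$$\mathcal G(z_t)\le\|G_t\|_1+\lambda\langle G_t,z_t\rangle+C\sum_j\mu_j\big(\lambda|z^{(j)}_t|-1\big)_+ .$$
Thus (5) follows from (16) and (7).

**Near feasibility.** If $\beta_1=\beta_2$, then $\lambda\|z_t\|_\infty\le1$ and (7) is immediate. Otherwise, fix a coordinate $j$ and write $\epsilon_j=\epsilon\mu_j$. Let $s_t$ and $p_t$ be the uncorrected exponential averages of $g_t^2$ and $v_t$, both with parameter $\beta_1$ and started at zero. Exponential filters commute, so
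$$p_t-p_{t-1}=(1-\beta_1)(v_t-p_{t-1})=(1-\beta_2)(s_t-p_{t-1}).$$
Consequently,
$$m_t^2\le s_t=v_t+\frac{\beta_2-\beta_1}{1-\beta_2}(v_t-p_{t-1}).$$
Let $\ell_t=\log(1+p_t/\epsilon_j^2)\ge0$. Concavity of the logarithm and $\log y\ge1-1/y$ give
$$\ell_t-\ell_{t-1}\ge(1-\beta_1)\log\frac{v_t+\epsilon_j^2}{p_{t-1}+\epsilon_j^2}\ge(1-\beta_1)\frac{v_t-p_{t-1}}{v_t+\epsilon_j^2}.$$
With $C_\beta=(\beta_2-\beta_1)/[2(1-\beta_1)(1-\beta_2)]$, it follows that
$$(1-\beta_1^t)|u_t|\le\frac{|m_t|}{(v_t+\epsilon_j^2)^{1/2}}\le\frac12+\frac{m_t^2}{2(v_t+\epsilon_j^2)}\le1+C_\beta(\ell_t-\ell_{t-1}).$$
Summation by parts gives $\sum_{k\le t}q^{t-k}(\ell_k-\ell_{k-1})\le\ell_t$. Also $\sum_k\beta_1^k|u_k|\le C$. Hence
$$\lambda|z_{t+1}|\le\gamma\lambda\sum_{k\le t}q^{t-k}|u_k|\le1+C\gamma(1+\ell_t).$$

It remains to sum over coordinates. We have $\sqrt{p_t}\le\sum_{r<t}\big((r+1)\beta_2^r\big)^{1/2}|g_{t-r}|$ and $\|g_k\|_1\le C$. So $\sum_j(p_t^{(j)})^{1/2}\le C$, and Jensen's inequality gives
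$$\sum_j\mu_j\ell_t^{(j)}\le2\sum_j\mu_j\log\Big(1+\frac{(p_t^{(j)})^{1/2}}{\epsilon\mu_j}\Big)\le C\Lambda .$$
This proves (7). $\square$

## D PROOF OF PROPOSITION 5.1

The probability bound is Gaussian concentration. On the stated event, Assumption B holds with $R_0=2$, so (14) and (15) apply to the trained coordinates. We may assume that $T$ is large. Write $\Delta_t=F(\theta_t)-F^*$ and $Z=\sum_{t\le T}e_t$, and let $\sigma$ be the logistic function. The objective is $F=\log(1+e^\zeta)-0.8\zeta$.

**Leaving the initial point.** The readout gradient gives $\|\nabla F(\theta_1)\|_1\ge0.3|x|_1/\sqrt5\ge0.06$. By Lemma 4.1 with $R=2+U$, there is a constant $s_1\in(0,1]$ such that $\|\nabla F(\theta_t)\|_1\ge0.03$ for $t\le t_1:=\lfloor s_1/\gamma\rfloor$. By (14), there is then a constant $c_1>0$ with
$$F(\theta_t)\le\log2-2c_1+Z\qquad\text{for }t>t_1 .$$

**Reaching the minimum.** Suppose $Z\le c_1$. For $t>t_1$, the logit $\zeta_t$ lies in the sublevel set $\{F\le\log2-c_1\}$. This is a compact interval in $(0,\infty)$ that contains the minimizer, and $F$ is strongly convex on it as a function of $\zeta$. Therefore $\zeta_t\ge c$ and $|\sigma(\zeta_t)-0.8|\ge c\sqrt{\Delta_t}$. Moreover,
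$$\|\nabla_a\zeta_t\|_1\ge\zeta_t/|a_t|_\infty\ge c/(\gamma t).$$
Hence $\gamma\|\nabla F(\theta_t)\|_1\ge c\sqrt{\Delta_t}/t$.

By (14), the sequence $\tilde\Delta_t=\Delta_t+\sum_{k=t}^Te_k$ is nonincreasing, and $\tilde\Delta_1\le C$. While $t>t_1$ and $\tilde\Delta_t>2Z$, we have $\Delta_t\ge\tilde\Delta_t/2$, and so
$$\tilde\Delta_{t+1}^{1/2}\le\tilde\Delta_t^{1/2}-c/t .$$
Summing the harmonic series from $t_1$ shows that $\tilde\Delta_t\le2Z$ for all $t\ge C/\gamma$. Thus $\mathcal E_T\le C/\tau+2Z$.

If instead $Z>c_1$, then $\Delta_t\le\Delta_1+Z\le CZ$ for all $t$. In both cases $\mathcal E_T\le C/\tau+CZ$. By (15), $\mathbb EZ\le{\rm poly}(\tau)T^{-1/2}$. Taking $\tau=T^c$ with $c$ small completes the proof. $\square$

## E PROOF OF THEOREM 5.2

Constants here depend only on $l$ and $\beta$, and $N$ is large in terms of them. Products of vectors are entrywise. Put
$$\rho=(|w|_2^2+1)^{1/2},\quad h=\frac w\rho,\quad r=\frac{a\alpha-\zeta h}\rho,\quad\Gamma^2=|\alpha h|_2^2+|ah|_2^2+|r|_2^2,\quad M=N^{25}.$$
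Then $n\nabla\zeta=(\alpha h,ah,r)$, and $F\ge0.2|\zeta|$. Let $\bar y_t$ be the mean label of batch $t$. The update (9) becomes
$$\theta_{t+1}=\tilde\theta_t+\chi_t\,(l_a\alpha_th_t,\ l_\alpha a_th_t,\ l_wr_t),\tag{17}$$
where
$$\tilde\theta_t=(1-\lambda\eta_t)\theta_t+\beta(\theta_t-\theta_{t-1}),\qquad\chi_t=\eta_t\big(\bar y_t-\sigma(\zeta_t)\big).$$
We also write $\kappa_t=\chi_t/\rho_t$. Let $\mathscr F_{t-1}$ contain the initialization and everything observed before step $t$. Given $\mathscr F_{t-1}$, the variable $\chi_t$ has density at most $5B/\eta_t\le5N^2$, and $|\chi_t|\le N$.

### E.1 A large gradient produces a loss spike

**Lemma E.1.** *Let $P$ be a polynomial of degree at most three with $\mathscr F_{t-1}$-measurable coefficients, and let $\|P\|$ be its largest absolute coefficient. With conditional probability at least $1-N^{-3}$, $|P(\chi_t)|\ge N^{-21}\|P\|$.*

*Proof.* Except with probability $90N^{-4}$, $\chi_t$ is at distance at least $3N^{-6}$ from every complex root $\nu_i$ of $P$. In that case
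$$1+|\nu_i|\le2N+|\chi_t-\nu_i|\le N^7|\chi_t-\nu_i| .$$
Multiply over the roots and use $\|P\|\le|{\rm lead}(P)|\prod_i(1+|\nu_i|)$, where ${\rm lead}$ denotes the leading coefficient. $\square$

**Lemma E.2.** *Suppose that $\Gamma_t\ge M$ and that each coordinate of $\tilde\theta_t$ is the corresponding coordinate of $\theta_t$ times a factor in $[1/2,2]$. With conditional probability at least $1-N^{-3}$, $\max\{F(\theta_t),F(\theta_{t+1})\}\ge N^2$.*

*Proof.* We may assume $F(\theta_t)<N^2$, so $|\zeta_t|\le5N^2$. Drop the index $t$. By (17), $\rho_{t+1}\zeta_{t+1}=P(\chi_t)$ for the cubic
$$P(\chi)=\big((\tilde a+\chi l_a\alpha h)(\tilde\alpha+\chi l_\alpha ah),\ \tilde w+\chi l_wr\big).$$
Its linear coefficient is
$$l_a(\alpha h,\tilde\alpha\tilde w)+l_\alpha(ah,\tilde a\tilde w)+l_w(r,\tilde a\tilde\alpha).$$
The first two inner products are at least $\rho|\alpha h|_2^2/4$ and $\rho|ah|_2^2/4$. For the third, use $|h|_2\le1$ and $\rho|r|_2\le|a\alpha|_2+|\zeta|$:
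$$\rho\,(r,\tilde a\tilde\alpha)\ge\tfrac14|a\alpha|_2^2-4|\zeta||a\alpha|_2\ge\tfrac18|a\alpha|_2^2-32\zeta^2\ge\tfrac1{16}\rho^2|r|_2^2-33\zeta^2 .$$
Since $\rho\ge1$ and $\Gamma\ge M$, we get $\|P\|\ge c\rho\Gamma^2$. Also $\rho_{t+1}\le2\rho+CN\Gamma\le CN\rho\Gamma$. Lemma E.1 gives $|\zeta_{t+1}|\ge cN^{-22}\Gamma\ge cN^3$, and so $F(\theta_{t+1})\ge N^2$. $\square$

### E.2 Proof of part 1

Changing the signs of both $a_i$ and $w_i$ commutes with the dynamics, so we replace each $x_i$ by $|x_i|$. Put $L=\sqrt{\log N}$. For constants $C_0,C_1$ chosen below, set
$$s_0=\frac{\log L}{168\,C_0L},\qquad t_0=\lfloor s_0/\eta\rfloor,\qquad x_-=21L,\qquad x_+=C_1L .$$
If $n\ge N^{C_1^2+3}$, the following all hold with probability at least $1-N^{-2}$:

- $|x|_2\le2$;
- at most a fraction $M^{-8}=N^{-200}$ of the $x_i$ exceed $x_-$, by Markov's inequality;
- at least a fraction $N^{-C_1^2}$ of them exceed $x_+$, by Chebyshev's inequality.

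We work on this event. Let $t_*$ be the first time with $\zeta_t>0.1$, and put $\bar t=\min(t_*,t_0)$. Until the final step, the argument holds for every label sequence.

**Growth inequalities.** We show by induction that up to time $\bar t$, every coordinate $y$ of $\theta$ is nonnegative and satisfies $y_{t+1}\ge(1-C'\eta)y_t$ for a constant $C'$. Since $\eta t_0\to0$ as $N\to\infty$, this property up to time $t$ implies
$$y_s\le2y_t\qquad(s\le t).\tag{18}$$
For $s\le t<\bar t$, nonnegativity gives $\zeta_s\in[0,0.1]$, so $\chi_s\in[0.17\eta,0.4\eta]$. Unrolling the momentum gives
$$a_{t+1}-a_t=\sum_{s\le t}\beta^{t-s}\big(l_a\kappa_s\alpha_sw_s-\lambda\eta a_s\big).$$
The same formula holds for $\alpha$ and $w$ with the roles permuted, except that the damping coefficient of $w_s$ is $\lambda\eta+l_w\chi_s\zeta_s/\rho_s^2$. All damping coefficients lie in $[0,C\eta]$. By (18), their total effect is at least $-2C\eta y_t/(1-\beta)$. This closes the induction with $C'=2C/(1-\beta)$.

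The same formula and (18) give $w_{t+1}\le w_t+C\eta a_t\alpha_t$. Summing, $w_t\le x+a_t\alpha_t$ for $t\le\bar t$. Multiplying by $w_t$ and averaging gives $\rho_t^2-1\le2\rho_t+\rho_t\zeta_t$. Hence
$$\rho_t\le3+\zeta_t\qquad(t\le\bar t).\tag{19}$$
In particular, $\kappa_t\ge c\eta$ for $t<\bar t$. We can therefore fix $c_0,C_0$ such that, for $t<\bar t$,
$$(1-C_0\eta)a_t+c_0\eta\,\alpha_tw_t\le a_{t+1}\le a_t+C_0\eta\,\alpha_tw_t,\tag{20}$$
and likewise for every permutation of $a,\alpha,w$.

**Typical channels contribute little.** Consider a channel with $x_i\le x_-$, at times up to $\bar t$. As long as $w_i\le2x_-$, (20) gives
$$a_i+\alpha_i\le e^{2C_0x_-s_0}=L^{1/4},\qquad w_i\le x_i+C_0s_0L^{1/2}\le x_i+1 .$$
So $w_i\le2x_-$ throughout. Next, $a_i\le C_0s_0L^{1/4}(x_i+1)$, and thus
$$a_i\alpha_iw_i\le C_0s_0L^{1/2}(x_i+1)^2 .$$
Together these channels contribute at most $9C_0s_0L^{1/2}\le0.05$ to $\zeta_t$.

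**Large channels force $t_*\le t_0$.** Suppose $t_*>t_0$, and consider a channel with $x_i\ge x_+$. By (18), $w_i\ge x_+/2$ up to time $t_0$. By (20), $a_i+\alpha_i$ grows by a factor of at least $1+c_0\eta x_+/4$ per step. Since $\eta x_+\to0$, it reaches $x_+$ within $C\log x_+/(\eta x_+)$ steps.

From then on, one of $a_i,\alpha_i$ stays above $x_+/4$. The other gains at least $c_0\eta x_+^2/8$ per step, and damping removes at most half of these gains. After $C/(\eta x_+)$ further steps, therefore, $m=\min(a_i,\alpha_i,w_i)\ge x_+/4$. The constants $C$ here do not depend on $C_1$. We choose $C_1$ so large that these two phases take at most $t_0/2$ steps.

Afterwards, (20) gives $m_{t+1}\ge m_t+c_0\eta m_t^2/2$. Doubling from level $m$ takes at most $1+C/(\eta m)$ steps. So $m$ reaches $N^{C_1^2}$ within
$$CC_1^2L^2+C/(\eta x_+)$$
further steps. This is less than $t_0/2$, because $1/\eta\ge L^4$. All channels are nonnegative, so
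$$\rho_{t_0}\zeta_{t_0}\ge N^{-C_1^2}N^{3C_1^2}.$$
This contradicts (19) and $\zeta_{t_0}\le0.1$. Hence $t_*\le t_0\le1/\eta$.

**The gradient at $t_*$ is large.** At time $t_*$, the channels with $x_i>x_-$ contribute at least $\zeta-0.05\ge\zeta/2$. Write $a\alpha h=(\alpha h\cdot ah\cdot a\alpha)^{1/2}$. Hölder's inequality with four equal exponents gives
$$\zeta/2\le(M^{-8})^{1/4}\big(|\alpha h|_2\,|ah|_2\,|a\alpha|_2\big)^{1/2}.$$
If $\Gamma<M$, then (19) and $\zeta>0.1$ give $|a\alpha|_2\le\rho|r|_2+\zeta\le32\zeta M$. The display then implies $\zeta\le128/M$, which is false. So $\Gamma_{t_*}\ge M$.

The growth inequalities give $-2C'\eta\,\theta_{t_*}\le\theta_{t_*}-\theta_{t_*-1}\le\theta_{t_*}$ entrywise. Hence $\theta_{t_*}/2\le\tilde\theta_{t_*}\le2\theta_{t_*}$. Since $\{t_*=t\}\in\mathscr F_{t-1}$, Lemma E.2 applies at $t_*$ and produces the spike.

Finally, $t_*\ge2$ because $\zeta_1=0$. For $t<t_*$ we have $\zeta_t\le0.1$, so $F(\theta_t)\ge0.664$, while $F^*\le0.501$. If $T\le t_*$, at least half of the first $T$ iterates have excess loss at least $0.16$. If $t_*<T\le N$, the spike alone gives $\mathcal E_T\ge(N^2-1)/N$. $\square$

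### E.3 Proof of part 2

Now $\tilde\theta_t=q_t\theta_t$ with $q_t=1-\lambda\eta_t\in[1/2,1]$, so Lemma E.2 applies at the first time $\Gamma_t\ge M$. It suffices to show that, with probability at least $1-N^{-2}$, this time is at most $t_1$, for a deterministic $t_1=O(\log N)$ chosen below.

Suppose that $|x|_2\le2$ and $\Gamma_t<M$ for all $t\le t_1$. By (17),
$$|a_t|_2,\ |\alpha_t|_2,\ |w_t|_2\le N^{27}\qquad(t\le t_1).\tag{21}$$
We derive a contradiction outside an event of probability $N^{-2}$. We use Lemma E.1 at most $t_1+3$ times and discard its exceptional events. Applied to $P(\chi)=\chi$, it gives $|\kappa_t|\ge N^{-49}$ for $t\le t_1$.

**Each channel is a polynomial in its initial value.** With $\omega_t=q_t-l_w\chi_t\zeta_t/\rho_t^2$, the update reads
$$a_{t+1}=q_ta_t+l_a\kappa_t\alpha_tw_t,\quad\alpha_{t+1}=q_t\alpha_t+l_\alpha\kappa_ta_tw_t,\quad w_{t+1}=\omega_tw_t+l_w\kappa_ta_t\alpha_t .$$
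The scalars are common to all channels. So the state of channel $i$ is the value at $x_i$ of three polynomials that do not depend on $i$. We keep the names $a_t,\alpha_t,w_t$ for these polynomials.

At $t=2$ they are $l_a\kappa_1x$, $q_1$, and $q_1x$. At $t=3$ their degrees are $(1,2,1)$, and at $t=4$ they are $(3,2,3)$. Each leading coefficient is a multiplier times $\kappa_t$ times two earlier leading coefficients, with three exceptions:

- ${\rm lead}(a_3)$ is affine in $\chi_2$, with constant term $q_2l_a\kappa_1$;
- ${\rm lead}(w_3)$ is affine in $\chi_2$, with constant term $q_2q_1$;
- ${\rm lead}(\alpha_4)$ is affine in $\chi_3$, with constant term $q_3\,{\rm lead}(\alpha_3)$.

By Lemma E.1, all leading coefficients up to $t=4$ are at least $N^{-C}$ in absolute value.

From then on, degrees $(j,k,j)$ with $0<k<2j$ become $(j+k,2j,j+k)$, which satisfy the same condition. In each update, the product term has strictly the highest degree. Thus $\Pi_t=a_t\alpha_tw_t$ has degree $2^{t-1}$, and
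$${\rm lead}(\Pi_{t+1})=l_al_\alpha l_w\,\kappa_t^3\,{\rm lead}(\Pi_t)^2\qquad(t\ge4).$$
Write $\Pi=\Pi_{t_1}$ and $D=2^{t_1-1}$. The recursion gives $|{\rm lead}(\Pi)|\ge N^{-C_2D}$, with $C_2\ge1$ independent of $t_1$. Choose $t_1$ so that $N^{2C_2+1}\le D<2N^{2C_2+1}$.

**A polynomial of this degree is large on the sample.** Consider the intervals
$$I_k=\big[2k/\sqrt D,\ (2k+1)/\sqrt D\big],\qquad0\le k\le D .$$
They lie in $[0,3\sqrt D]$, so each has Gaussian measure at least $2e^{-5D}$. Suppose $n\ge e^{6D}$, which follows from $n\ge\exp(N^C)$. By Chebyshev's inequality, every $I_k$ contains at least a fraction $e^{-5D}$ of the $x_i$, except with probability $2(D+1)e^{-D}$.

Let $\nu_k$ be a sample point in $I_k$ at which $|\Pi|$ is smallest. Then $|\nu_k-\nu_j|\ge|k-j|/\sqrt D$, and Lagrange interpolation gives
$$|{\rm lead}(\Pi)|\le\max_k|\Pi(\nu_k)|\sum_{k=0}^D\frac{D^{D/2}}{k!\,(D-k)!}\le\max_k|\Pi(\nu_k)|\Big(\frac{2e}{\sqrt D}\Big)^D .$$
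So there is an interval in which every sample point has $|\Pi(x_i)|\ge(\sqrt N/2e)^D$. By the arithmetic–geometric mean inequality,
$$\frac{|a_{t_1}|_2^2+|\alpha_{t_1}|_2^2+|w_{t_1}|_2^2}3\ge\frac1n\sum_i|\Pi(x_i)|^{2/3}\ge e^{-5D}\Big(\frac{\sqrt N}{2e}\Big)^{2D/3}\ge2^D .$$
Since $D\ge N$, this contradicts (21). $\square$
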